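# Feedback Capacity of AGN Channels with Time-Invariant State Space Noise: Arbitrary Initial Covariances and the Effect of Spectral Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Louka [1] expressed the Cover and Pombra $n$-block feedback capacity $C_n^{fb}(\kappa)$ of additive Gaussian noise (AGN) channels through two difference Riccati equations (DREs). They evaluated the rates of time-invariant strategies under detectability and stabilizability conditions. Later general capacity formulas require the DRE of the noise to converge to its maximal fixed point.

The first part of this paper removes these conditions. For every time-invariant realization with nondegenerate output noise, every initial covariance and every power $\kappa>0$, the limit $C^{fb}(\kappa)=\lim C_n^{fb}(\kappa)/n$ exists. It is given by a convex program over functions on a compact group, which is finite-dimensional when the DRE converges. In an example where the DRE oscillates, time-invariant strategies are strictly suboptimal at high power.

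The second part proves $C_n^{fb}(\kappa)=nC^{fb}(\kappa)-\gamma\log n+O(1)$ when the DRE converges and a controllability or stabilizability condition holds. This covers every scalar channel with stationary noise of rational spectrum. For these channels, $\gamma$ is given explicitly by the optimal output spectrum at the zeros of the noise spectrum.

## I. Introduction, Main Results and Present State of Knowledge

### A. The Problem, Motivation and Main Results

We study the AGN channel with noiseless feedback
$$Y_t=DX_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\,\mathbf E\sum_{t=1}^n|X_t|^2\le\kappa,\quad \kappa>0, \tag{1}$$
where $X_t\in\mathbb R^{n_x}$, $V_t\in\mathbb R^{n_v}$, and $D$ is any matrix. The *scalar channel* of [1], [2] has $n_x=n_v=1$ and $D=1$. The $n$-finite transmission feedback information ($n$-FTFI) capacity and its limit are
$$C_n^{fb}(\kappa)=\sup\ \frac12\log\frac{\det K_{Y^n}}{\det K_{V^n}},\qquad C^{fb}(\kappa)=\lim_{n\to\infty}\frac1nC_n^{fb}(\kappa). \tag{2}$$
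The supremum is over the inputs of Definition I.2 that satisfy (1). Following [1], we distinguish two formulations.

**Unknown initial state.** The initial state $S_1$ of the noise is hidden from both terminals. This is the formulation of (2).

**Known initial state.** Both terminals know $S_1=s$ and can subtract its response. The capacities $C_n^{fb}(\kappa,s)$ and $C^{fb}(\kappa,s)$ are therefore given by (2) with $K_{S_1}=0$.

**Motivation.** The sequential formula [1, Theorem II.3] holds for every initial covariance. Its asymptotic version [1, Theorem III.4] is restricted to time-invariant strategies for which both DREs converge to stabilizing solutions. We ask what the limit is without such conditions, when it depends on knowledge of $S_1$, and how fast it is approached.

**Main Results.** All results concern the time-invariant noise of Definition I.1.

1) The limit in (2) exists for every realization and every $K_{S_1}\succeq0$, and we give a formula for it (Theorem III.1).

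2) Suppose $D$ is onto and the realization has no uncontrollable mode outside the closed unit disc. We give a necessary and sufficient condition for $C^{fb}(\kappa,s)=C^{fb}(\kappa)$ (Corollary III.1).

3) For a second-order moving average noise with singular $K_{S_1}$, no solution of the algebraic Riccati equation (ARE) gives the capacity. At high power, the time-invariant strategies of [1] are strictly suboptimal for this noise (Proposition III.1).

4) Suppose the DRE of the noise converges and condition (H1) or (H2) of Section IV holds. We determine $C_n^{fb}(\kappa)$ up to a bounded remainder (Theorem IV.1). The coefficient of $\log n$ is explicit for scalar channels with $K_{S_1}\succ0$ and no uncontrollable mode on the unit circle.

### B. The Noise Model and Channel Inputs

**Definition I.1.** *Partially observable state space noise.* The noise is
$$S_{t+1}=AS_t+BW_t,\qquad V_t=CS_t+NW_t,\qquad NN^T\succ0. \tag{3}$$
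Here $S_t\in\mathbb R^d$, the $W_t$ are i.i.d. standard Gaussian vectors, and $S_1$ is an independent zero mean Gaussian vector with covariance $K_{S_1}\succeq0$.

This is the time-invariant model of [1], with $K_W$ absorbed into $B$ and $N$. Deleting the unobservable part of the state does not change $V^n$. We do so at the outset, so **$(A,C)$ is observable throughout**, with no loss of generality.

**Definition I.2.** *Admissible inputs* [2]. An input is admissible if
$$X_t=\sum_{j<t}B_{t,j}V_j+\overline Z_t, \tag{4}$$
where the $B_{t,j}$ are nonrandom and the private randomness $\overline Z^n$ is zero mean Gaussian and independent of $(S_1,W^n)$. Its *energy* is $\mathbf E\sum_t|X_t|^2$.

### C. Approach of this Paper

**Step 1.** We measure the output entropy relative to the entropy produced by a weak white input. This difference changes little under low-rank changes of the noise, however large they are. We can then reset the noise state, or split time into blocks, with no stability assumption.

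**Step 2.** The DRE of the noise always approaches an almost periodic solution. We average the sequential problem along that solution.

**Step 3.** In the convergent case, the Lagrange multipliers of the limiting problem give an identity valid for every input. A suitable input makes the resulting upper bound tight to $O(1)$.

### D. The Cover and Pombra Formula and Related Literature

For the scalar channel, Cover and Pombra [2, Theorem 1] proved that the limit in (2), when it exists, is the operational feedback capacity. Our statements concern the quantities in (2). Yang, Kavčić and Tatikonda [3] treated state space noise with known initial state, and Kim [4], [5] treated stationary noise. Gattami [6] introduced linear matrix inequalities into the problem.

The closest results are those of Sabag, Kostina and Hassibi. In [7, Theorem 1] they give the capacity of (1) as a convex program, assuming that the DRE converges to a stabilizing solution. They also note that a known initial state changes the capacity of a non-minimum-phase first-order moving average channel. In [8] they allow intersymbol interference and assume that $K_{S_1}$ dominates the maximal ARE solution. There they need a detectability condition on the optimizer, which they conjecture to be redundant.

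Fay and Sabag [9] and Su, Xu and Han [10] recently showed that, for stationary noise, the input component that is independent of the feedback can be removed. The capacity formulas in [3]–[10] concern the term of order $n$, and do not cover an oscillating DRE.

Section II contains the finite-horizon tools, Section III the limit, and Section IV the expansion. The longer proofs are in the Appendix.

## II. Sequential Characterization and Perturbation of the $n$-FTFI Capacity

### A. Notation

Logarithms are natural. We write $|x|_Q^2=x^*Qx$, $\oplus$ for a block diagonal sum, and $\rho(\cdot)$ for the spectral radius. A matrix is *stable* if $\rho<1$. Put $\mathbf D=I_n\otimes D$, and let $\mathcal O_n$ have block rows $C,CA,\dots,CA^{n-1}$. Implied constants may depend on the model and on $\kappa$.

### B. Preliminary Characterization of the $n$-FTFI Capacity

For $\Sigma\succeq0$ define
$$R(\Sigma)=C\Sigma C^T+NN^T,\quad M(\Sigma)=(A\Sigma C^T+BN^T)R(\Sigma)^{-1},\quad F(\Sigma)=A-M(\Sigma)C, \tag{5}$$
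$$\operatorname{Ric}(\Sigma)=A\Sigma A^T+BB^T-M(\Sigma)R(\Sigma)M(\Sigma)^T. \tag{6}$$
The DRE of the noise is $\Sigma_{t+1}=\operatorname{Ric}(\Sigma_t)$ with $\Sigma_1=K_{S_1}$, and the ARE is $\Sigma=\operatorname{Ric}(\Sigma)$. Let $R_t,M_t,F_t$ be the values of (5) at $\Sigma_t$.

The estimate $\hat S_t=\mathbf E[S_t|V^{t-1}]$ has error covariance $\Sigma_t$. The innovations $\hat I_t$ are independent with covariances $R_t$, and
$$\hat S_{t+1}=A\hat S_t+M_t\hat I_t,\qquad V_t=C\hat S_t+\hat I_t,\qquad \det K_{V^n}=\prod_{t\le n}\det R_t. \tag{7}$$

We use three standard identities of Kalman filtering [11]. For every $L$, completion of squares gives
$$(A-LC)\Sigma(A-LC)^T+(B-LN)(B-LN)^T=\operatorname{Ric}(\Sigma)+(M(\Sigma)-L)R(\Sigma)(M(\Sigma)-L)^T. \tag{8}$$
Passing the columns of $\mathcal O_n$ through the filter gives
$$\mathcal O_n^TK_{V^n}^{-1}\mathcal O_n=\sum_{t\le n}(F_{t-1}\cdots F_1)^TC^TR_t^{-1}C(F_{t-1}\cdots F_1). \tag{9}$$
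Finally, let $\Sigma_*\succeq0$ solve the ARE, and put $\Delta_t=\Sigma_t-\Sigma_*$, $F=F(\Sigma_*)$ and $H=C^TR(\Sigma_*)^{-1}C$. Then
$$\Delta_{t+1}=F\Delta_tF_t^T=F\Delta_t(I+H\Delta_t)^{-1}F^T,\qquad M_t-M(\Sigma_*)=F\Delta_tC^TR_t^{-1}. \tag{10}$$

Let $\Omega\succeq0$ have size $d+n_x$, with diagonal blocks $P$ and $\Pi$. It will represent the covariance of $(S_t,X_t)$ given $Y^{t-1}$. Put
$$\mathcal N(\Omega)=\begin{bmatrix}A&0\\C&D\end{bmatrix}\Omega\begin{bmatrix}A&0\\C&D\end{bmatrix}^T+\begin{bmatrix}B\\N\end{bmatrix}\begin{bmatrix}B\\N\end{bmatrix}^T. \tag{11}$$
Let $\Psi(\Omega)$ be its lower right block, and $\Phi(\Omega)$ the Schur complement of that block. With $E_L=[A-LC,\ -LD]$,
$$\Phi(\Omega)=\min_L\big\{E_L\Omega E_L^T+(B-LN)(B-LN)^T\big\} \tag{12}$$
in the semidefinite order. The minimizer is $L(\Omega)=([A\ \ 0]\,\Omega\,[C\ \ D]^T+BN^T)\Psi(\Omega)^{-1}$.

Thus $\Phi$ is monotone and concave, and $\Phi(\Sigma\oplus0)=\operatorname{Ric}(\Sigma)$. The inequality $P'\preceq\Phi(\Omega)$ is equivalent to the linear inequality $P'\oplus0\preceq\mathcal N(\Omega)$.

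Choose $L$ in (12) with $A-LC$ stable, and a Lyapunov matrix $H_0\succ0$ for it. This gives constants $\rho_0<1$ and $c$ such that
$$\operatorname{tr}H_0\Phi(\Omega)\le\rho_0\operatorname{tr}H_0P+c(1+\operatorname{tr}\Pi). \tag{13}$$
In particular, $\Sigma_t$ is bounded, and $\operatorname{Ric}^t(0)$ increases to a solution $\Sigma_-$ of the ARE.

We need a slightly more general problem. For $0\preceq\Sigma\preceq P$, let $S_1=S'+S''$, with independent terms of covariances $\Sigma$ and $P-\Sigma$. Allow the input to depend linearly on $S''$ as well. Let $f_n(\Sigma,P;\beta)$ be the supremum of $\frac12\log\det K_{Y^n}$ over such inputs with energy at most $\beta$. Then
$$C_n^{fb}(\kappa)=f_n(\Sigma_1,\Sigma_1;n\kappa)-\tfrac12\log\det K_{V^n}.$$

The next lemma is a version of [1, Theorem II.3], in the convex variables of [7] shifted by $\Sigma_t$.

**Lemma II.1.** *Sequential characterization.* The value $f_n(\Sigma,P;\beta)$ is the maximum of $\frac12\sum_{t\le n}\log\det\Psi(\Omega_t)$ subject to
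$$\Omega_t\succeq\operatorname{Ric}^{t-1}(\Sigma)\oplus0,\qquad P_1\preceq P,\qquad P_{t+1}\preceq\Phi(\Omega_t),\qquad \sum_t\operatorname{tr}\Pi_t\le\beta. \tag{14}$$

*Proof.* Here $\hat S_t=\mathbf E[S_t|S'',V^{t-1}]$. Given an input, let $\Omega_t=\operatorname{cov}((S_t,X_t)|Y^{t-1})$. The error $S_t-\hat S_t$ has covariance $\operatorname{Ric}^{t-1}(\Sigma)$ and is independent of $(\hat S_t,X_t,Y^{t-1})$. Also $\mathcal N(\Omega_t)=\operatorname{cov}((S_{t+1},Y_t)|Y^{t-1})$. Hence (14) holds and $\det K_{Y^n}=\prod_t\det\Psi(\Omega_t)$.

Conversely, let (14) hold, and suppose the earlier inputs give $\operatorname{cov}(S_t|Y^{t-1})=P_t'\succeq P_t$. Put $\Omega_t'=\Omega_t+(P_t'-P_t)\oplus0$. The matrix $\Omega_t'-\operatorname{Ric}^{t-1}(\Sigma)\oplus0$ is positive semidefinite, with upper left block $K_t=\operatorname{cov}(\hat S_t|Y^{t-1})$. So some input
$$X_t=\Lambda_t\big(\hat S_t-\mathbf E[\hat S_t|Y^{t-1}]\big)+Z_t, \tag{15}$$
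with independent Gaussian $Z_t$, realizes $\Omega'_t$. Its power is $\operatorname{tr}\Pi_t$. Monotonicity gives $\Psi(\Omega_t')\succeq\Psi(\Omega_t)$ and $P_{t+1}'\succeq P_{t+1}$. ∎

### C. Low-Rank Perturbations of the Noise

Fix $\varepsilon\in(0,1]$. For jointly Gaussian zero mean vectors $V,X$ with $K_V\succ0$, define
$$q(V,X)=\frac12\log\frac{\det(K_{V+\mathbf DX}+\varepsilon\mathbf D\mathbf D^T)}{\det(K_V+\varepsilon\mathbf D\mathbf D^T)},\qquad \ell(r,\beta)=r\log\Big(2+\frac{2\beta}{r\varepsilon}\Big). \tag{16}$$
The function $\ell$ increases with $r$.

**Lemma II.2.** *Insensitivity to low-rank changes.* Let $V,\tilde V,X$ be jointly Gaussian, with $K_V,K_{\tilde V}\succ0$ and $\mathbf E|X|^2\le\beta$. If $V-\tilde V$ lies in a fixed subspace of dimension at most $r$, then
$$|q(V,X)-q(\tilde V,X)|\le\ell(r,\beta). \tag{17}$$

*Proof.* We may assume that the dimension equals $r$. Let $\mathsf K_1$ and $\mathsf K_0$ be the matrices in the numerator and denominator of (16). For $i=0,1$,
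$$\mathsf K_{1-i}\preceq2\mathsf K_i+2\mathbf DK_X\mathbf D^T,\qquad \mathsf K_i\succeq\varepsilon\mathbf D\mathbf D^T.$$
Hence both are nonsingular, and $\operatorname{tr}(\mathsf K_i^{-1}\mathbf DK_X\mathbf D^T)\le\beta/\varepsilon$. The $r$ largest eigenvalues of $\mathsf K_i^{-1}\mathsf K_{1-i}$ therefore have sum at most $2r+2\beta/\varepsilon$, and so have product at most $e^{\ell(r,\beta)}$.

Compress both matrices to the orthogonal complement of the subspace. The decreasing eigenvalues $\mu_k$ of the pencil $(\mathsf K_1,\mathsf K_0)$ and $\mu_k'$ of its compression interlace: $\mu_{k+r}\le\mu_k'\le\mu_k$. So compression changes $q(V,X)$ by at most $\ell(r,\beta)/2$. The same holds for $\tilde V$, and the two compressed values coincide. ∎

## III. Asymptotic Analysis for Arbitrary Initial Covariance

### A. Limiting Behavior of the DRE

The DRE need not converge. Its almost periodic solutions, and the method of lifting it to a Grassmann manifold, are classical [12], [13]. We prove the form that we need.

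**Lemma III.1.** *Almost periodic limit of the DRE.*

(a) There are a closed subgroup $G$ of a torus, an element $g\in G$ whose powers are dense, and a continuous positive semidefinite function $\Sigma^\infty$ on $G$ such that
$$\Sigma^\infty(g\omega)=\operatorname{Ric}(\Sigma^\infty(\omega)),\qquad \Sigma_t-\Sigma^\infty(g^t)\to0. \tag{18}$$

(b) If $\Sigma_t\to\Sigma_\infty$, then $\Delta_t=\Sigma_t-\Sigma_\infty$ satisfies $\Delta_t=O(1/t)$ and $\sum_{t\le n}\Delta_t=\overline\Delta\log n+O(1)$ for some matrix $\overline\Delta$.

*Proof.* See Appendix VI-A. ∎

Let $d\omega$ be the Haar probability measure on $G$. Rotation by $g$ is ergodic, and the sequence $g^t$ is equidistributed (Weyl's theorem).

### B. Feedback Rates

Fix any triple $(G,g,\Sigma^\infty)$ as in Lemma III.1(a). Define the following convex program over integrable matrix functions $\Omega$ on $G$:
$$\begin{aligned}J(\kappa)=\sup\ &\frac12\int_G\log\det\Psi(\Omega(\omega))\,d\omega\\ \text{subject to }\ &\Omega(\omega)\succeq\Sigma^\infty(\omega)\oplus0,\quad \mathcal N(\Omega(\omega))\succeq P(g\omega)\oplus0\ \text{ a.e.},\quad \int_G\operatorname{tr}\Pi\,d\omega\le\kappa.\end{aligned} \tag{19}$$
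The function $\Sigma^\infty\oplus0$ is feasible, and $J$ is finite by (13). Being concave, $J$ is continuous on $(0,\infty)$. Define also two constants that do not depend on $\kappa$:
$$h=\frac12\int_G\log\det R(\Sigma^\infty)\,d\omega,\qquad \delta=\lim_{n\to\infty}\frac1{2n}\log\det\big(I+\mathcal O_n^T(K_{V^n}+\mathbf D\mathbf D^T)^{-1}\mathcal O_n\big). \tag{20}$$

**Theorem III.1.** *Feedback capacity for arbitrary initial covariance.* Consider the channel (1) with the noise of Definition I.1, any $K_{S_1}\succeq0$, and any $\kappa>0$.

(a) The limits in (2) and (20) exist, and
$$C^{fb}(\kappa)=J(\kappa)-h-\delta. \tag{21}$$

(b) Each of the following conditions implies $\delta=0$:

- (i) $K_{S_1}\succ0$;
- (ii) $\Sigma_t\to\Sigma_\infty$ and $\rho(F(\Sigma_\infty))\le1$;
- (iii) $D$ is onto, and every uncontrollable eigenvalue of $(A,B)$ has modulus at most one.

*Proof.* See Appendix VI-B. ∎

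**Remark III.1.** *Relation to earlier formulas.* If $\Sigma_t$ converges or is asymptotically periodic, $G$ may be taken trivial or finite cyclic, and (19) is finite-dimensional. In case (ii), (21) is the formula of [7], [8], whose variable $\hat\Sigma$ is $P-\Sigma_\infty$. For additive noise, that formula therefore holds without the detectability condition on the optimizer imposed in [8].

The proof shows that $\delta$ is a difference of two integrals of the same form as $h$. It cannot be dropped. For the scalar channel with $A>1$, $B=0$, $C=N=1$ and $K_{S_1}=0$, the noise is white and $\delta=\log A$.

**Corollary III.1.** *Known and unknown initial state.* Assume condition (iii), and put $\iota=\lim I(S_1;V^n)/n$. Then $C^{fb}(\kappa,s)-C^{fb}(\kappa)\ge\iota$, and the following are equivalent:

1. $C^{fb}(\kappa,s)=C^{fb}(\kappa)$.
2. $\iota=0$.
3. The range of $K_{S_1}$ lies in the sum of the generalized eigenspaces of $F(\Sigma_-)$ for eigenvalues of modulus at most one.

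*Proof.* Both problems have $\delta=0$. With known initial state, the limit of the DRE is $\Sigma_-\preceq\Sigma^\infty(\omega)$. Replacing $\Sigma^\infty$ by $\Sigma_-$ enlarges the feasible set of (19) and lowers $h$ by $\iota$. This proves the inequality, so 1 implies 2.

If $\iota=0$, then $\Delta=\Sigma^\infty-\Sigma_-\succeq0$ satisfies $C\Delta=0$ on $G$. By (10), $\Delta(g\omega)=F\Delta(\omega)F^T$ with $F=F(\Sigma_-)$. Thus $CF^k\Delta=0$ for all $k$, and observability gives $\Delta=0$. So 2 implies 1.

Let $w_n(P)=\frac12\log\det K_{V^n}$ for initial covariance $P$, so that $I(S_1;V^n)=w_n(\Sigma_1)-w_n(0)$. Increments of $\log\det$ decrease as the base matrix grows, so
$$0\le w_n(\Sigma_1+\Sigma_-)-w_n(\Sigma_1)\le w_n(\Sigma_-)-w_n(0)=o(n).$$
Applying (9) with initial covariance $\Sigma_-$ gives
$$\iota=\lim\frac1{2n}\log\det\Big(I+\Sigma_1^{1/2}\sum_{k<n}(F^k)^TC^TR(\Sigma_-)^{-1}CF^k\,\Sigma_1^{1/2}\Big).$$
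By observability, this vanishes exactly when $F^k\Sigma_1^{1/2}$ grows subexponentially, which is statement 3. ∎

### C. Application Example

Consider the scalar channel with
$$V_t=W_t+aW_{t-2},\quad a>1,\quad S_t=(W_{t-2},W_{t-1})^T,\quad K_{S_1}=\operatorname{diag}(\sigma,0),\quad \sigma=1-a^{-2}. \tag{22}$$
Direct substitution gives $\Sigma_t=\operatorname{diag}(\sigma,0)$ for odd $t$ and $\Sigma_t=\operatorname{diag}(0,\sigma)$ for even $t$. So the DRE does not converge, although the limit in (2) exists.

As in [1, Theorem III.4], let $C^{fb,o}(\kappa)$ be the supremum of the limiting rates of the inputs (15) with constant $(\Lambda,K_Z)$ and limiting power at most $\kappa$.

**Proposition III.1.** *Failure of time-invariant descriptions.* For the noise (22) the following hold.

(a) The only positive semidefinite solutions of the ARE are $0$ and $\sigma I$. Evaluated at $0$, formula (21) exceeds $C^{fb}(\kappa)$ by at least $\frac12\log a$. Evaluated at $\sigma I$, it falls short by at least $\frac12\log a$.

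(b) There is $c>0$ such that $C^{fb,o}(\kappa)\le C^{fb}(\kappa)-c/\sqrt\kappa$ for all large $\kappa$.

*Proof.* See Appendix VI-C. ∎

## IV. Expansion of the $n$-FTFI Capacity with Bounded Remainder

Suppose $\Sigma_t\to\Sigma_\infty$, and let $R,M,F$ be the values of (5) at $\Sigma_\infty$. We consider two conditions.

**(H1)** $(F,MD)$ is controllable.

**(H2)** $\rho(F)\le1$ and $(F,MD)$ is stabilizable.

Under the hypotheses of [1, Theorem III.4] or [7, Theorem 1], $F$ is stable, so (H2) holds.

**Theorem IV.1.** *The logarithmic term.* Consider the channel (1) with the noise of Definition I.1 and $\kappa>0$.

(a) If $\Sigma_t$ converges and (H1) or (H2) holds, there is a constant $\gamma$ such that
$$C_n^{fb}(\kappa)=nC^{fb}(\kappa)-\gamma\log n+O(1). \tag{23}$$
If the convergence is exponential, as it is when $F$ is stable, then $\gamma=0$.

(b) Suppose the channel is scalar, $K_{S_1}\succ0$, and $(A,B)$ has no uncontrollable eigenvalue on the unit circle. Then $\Sigma_t$ converges and (H2) holds. Let $\zeta_j$ be the distinct eigenvalues of $F$ on the unit circle, with algebraic multiplicities $m_j$. If there are none, $\gamma=0$. Otherwise, take any maximizer $\Omega^\star$ of (19) with $G$ trivial, and put
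$$S_Y(\zeta)=\Psi(\Omega^\star)\,\big|1+C(\zeta I-A)^{-1}L(\Omega^\star)\big|^2. \tag{24}$$
Then $C^{fb}$ is differentiable at $\kappa$, and
$$\gamma=\frac{dC^{fb}}{d\kappa}(\kappa)\sum_jm_j^2\,S_Y(\zeta_j)\ \ge\ \frac12\sum_jm_j^2. \tag{25}$$

*Proof.* See Appendices VI-D and VI-E. ∎

**Remark IV.1.** *Stationary noise.* Every scalar stationary noise with a nonzero rational spectral density satisfies (b) in its minimal innovations realization. The $\zeta_j$ are then the zeros of the density, of orders $2m_j$, and $S_Y$ is the optimal output spectrum. The sum $\sum m_j^2$ is the Fisher–Hartwig exponent of $\det K_{V^n}$ [14]. Formula (25) is its counterpart for feedback capacity, with each zero weighted by the output spectrum.

**Example IV.1.** *Differenced white noise.* Let $V_t=W_t-W_{t-1}$ be stationary. By [4], $C^{fb}(\kappa)=-\log x$, where $x\in(0,1)$ solves $\kappa x^2=(1-x)^2(1-x^2)$. Here $A=0$, $C=-1$, $\Psi(\Omega^\star)=x^{-2}$ and $L(\Omega^\star)=x^2$. Hence
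$$S_Y(1)=\frac{(1-x^2)^2}{x^2},\qquad \frac{dC^{fb}}{d\kappa}=\frac{x^2}{2(1-x)^2(1+x+x^2)},$$
and
$$C_n^{fb}(\kappa)=-n\log x-\frac{(1+x)^2}{2(1+x+x^2)}\log n+O(1). \tag{26}$$
The coefficient $\gamma$ decreases from $2/3$ to $1/2$ as $\kappa$ increases from $0$ to $\infty$.

**Example IV.2.** *The ARMA$(a,c)$ noise of* [1]. Take $A=c$, $B=N=1$, $C=c-a\ne0$ and $K_{S_1}>0$, for any real $a,c$. With known initial state, $\Sigma_t=0$, $F=a$, and (H1) holds. By Theorem IV.1 and Corollary III.1, the gain $C_n^{fb}(\kappa,s)-C_n^{fb}(\kappa)$ is

- $O(1)$ if $|a|<1$;
- $\gamma\log n+O(1)$, with $\gamma\ge1/2$, if $|a|=1$;
- at least $n\log|a|-o(n)$ if $|a|>1$.

## V. Conclusion

The Cover and Pombra limit exists for every noise of Definition I.1, whether or not the DRE converges, and it is given by (21). In the convergent case, under (H1) or (H2), the $n$-block formula is determined up to a bounded term. We have not obtained a remainder estimate outside these conditions, and we have not treated time-varying realizations.

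## VI. Appendix

### A. Proof of Lemma III.1

(a) Use (10) with $\Sigma_*=\Sigma_-$. For $t>d$, the range of $\Delta_t$ lies in the range of $F^d$, on which $F$ is invertible. Restrict $F$ and $\Delta_t$ to that subspace, and compress $H$ to it. The recursion $\Delta_{t+1}=F\Delta_t(I+H\Delta_t)^{-1}F^T$ keeps its form. So we may assume that $F$ is invertible.

For a square matrix $Z$, let $\mathcal L(Z)=\{(Zy,y)\}$ be its graph. The invertible map
$$T(x,y)=\big(Fx,\ F^{-T}(y+Hx)\big)$$
sends $\mathcal L(\Delta_t)$ to $\mathcal L(\Delta_{t+1})$. Thus $\mathcal L(\Delta_t)=T^t\mathcal L_0$ for $t>d$ and some subspace $\mathcal L_0$.

Let $g$ act as $\mu/|\mu|$ on the generalized eigenspace of each eigenvalue $\mu$ of $T$. Then $g$ is real and commutes with $T$, and $T_+=g^{-1}T$ has positive eigenvalues. The closure $G$ of the powers of $g$ is a closed subgroup of a torus, in which every tail of $(g^t)$ is dense.

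The Plücker coordinates of $T_+^t\mathcal L_0$ are linear combinations of terms $t^i\mu^t$ with $\mu>0$. Dividing by the dominant term shows that $T_+^t\mathcal L_0$ converges to a subspace $\mathcal L_\infty$. Since $G$ is compact, the distance between $\mathcal L(\Delta_t)$ and $g^t\mathcal L_\infty$ tends to zero.

Every $\omega\mathcal L_\infty$ is therefore a limit of graphs of the bounded matrices $\Delta_t$. It is itself a graph $\mathcal L(\Delta(\omega))$, with $\Delta$ continuous. Put $\Sigma^\infty=\Sigma_*+\Delta$. The second relation in (18) holds by construction. Positivity and the first relation follow by taking limits.

(b) Repeat the construction with $\Sigma_*=\Sigma_\infty$. Now $\mathcal L_\infty=\mathcal L(0)$, and $G$ fixes it. For large $t$, write $T_+^t\mathcal L_0=\mathcal L(Z_t)$, where $Z_t\to0$. Each entry of $Z_t$ is a ratio of Plücker coordinates, hence a rational function of $t$ up to an exponentially small term. So $Z_t=Z'/t+O(t^{-2})$.

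In this chart, $\omega$ acts as $Z\mapsto\varrho(\omega)Z+O(|Z|^2)$, uniformly on $G$, where $\varrho$ is a linear representation. Therefore
$$\Delta_t=\varrho(g)^tZ'/t+O(t^{-2}).$$
By compactness, $\varrho(g)$ is diagonalizable with unimodular eigenvalues. The claim follows because $\sum_{t\le n}\mu^t/t$ is bounded when $|\mu|=1$ and $\mu\ne1$. ∎

### B. Proof of Theorem III.1

By (7), (18) and equidistribution, $\frac1{2n}\log\det K_{V^n}\to h$. For (a), we must show that $f_n(\Sigma_1,\Sigma_1;n\kappa)/n\to J(\kappa)-\delta$.

*Step 1. Normalization.* Fix $\varepsilon\in(0,1]$. For the noise with initial covariance $P$, let $u_n(P)=\frac12\log\det(K_{V^n}+\varepsilon\mathbf D\mathbf D^T)$. Let $q_n(\Sigma,P;\beta)$ be the supremum of $q(V^n,X^n)$ over the inputs that define $f_n(\Sigma,P;\beta)$. An independent white term of covariance $\varepsilon I$ may be added to any input, so
$$f_n(\Sigma,P;\beta)\le q_n(\Sigma,P;\beta)+u_n(P)\le f_n(\Sigma,P;\beta+nn_x\varepsilon). \tag{27}$$

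The noise $V^n-\mathcal O_nS''$ has initial covariance $\Sigma$. The encoder can compute it causally, and for this noise $S''$ is private randomness. Lemma II.2 gives
$$|q_n(\Sigma,P;\beta)-q_n(\Sigma,\Sigma;\beta)|\le\ell(d,\beta). \tag{28}$$

The matrix in $u_n(P)$ is the noise covariance for the realization $(A,[B\ \ 0],C,[N\ \ \sqrt\varepsilon D])$. By Lemma III.1, $u(P)=\lim u_n(P)/n$ exists. Moreover,
$$u(\Sigma_1+I)-u(\Sigma_1)=\delta,\qquad u(P)\le u(\Sigma_1+I)\quad\text{for all }P\succeq0. \tag{29}$$
Indeed, $u_n(\Sigma_1+I)-u_n(\Sigma_1)$ is half the log-determinant in (20), with $\varepsilon\mathbf D\mathbf D^T$ in place of $\mathbf D\mathbf D^T$. That determinant has size $d$, so the replacement changes its logarithm by at most $d|\log\varepsilon|$. This proves that $\delta$ exists and gives the equality.

For the inequality, $u_n(P)-u_n(0)=\frac12\log\det(I+Z^{1/2}PZ^{1/2})$, where $Z\succeq0$ has size $d$ and does not depend on $P$. Choose $c\ge1$ with $P\preceq c(\Sigma_1+I)$. Then $u_n(P)\le u_n(\Sigma_1+I)+\frac d2\log c$.

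*Step 2. Upper bound.* Put $\kappa'=\kappa+n_x\varepsilon$. By (27)–(29),
$$f_n(\Sigma_1,\Sigma_1;n\kappa)\le f_n(\Sigma_1,\Sigma_1+I;n\kappa')-n\delta+o(n).$$
Since $J$ is continuous and $\varepsilon$ is arbitrary, it suffices to prove
$$\bar f:=\limsup_n\frac1nf_n(\Sigma_1,\Sigma_1+I;n\kappa')\le J(\kappa'). \tag{30}$$

Take maximizers in Lemma II.1. Let $\mu_n$ be the matrix measure on $G$ that places mass $\Omega_t/n$ at $g^t$, for $t\le n$. By (13), these measures are uniformly bounded. Along a subsequence that attains $\bar f$, they converge weakly to a positive semidefinite measure $\mu$.

Define $\mathcal N(\mu)$ and $\Psi(\mu)$ by (11), with the constant term multiplied by $d\omega$. Multiply the constraints (14) by $\chi(g^t)$, for continuous $\chi\ge0$, and average over $t$. The boundary term involving $P_1$ is $O(1/n)$. In the limit,
$$\mu\succeq(\Sigma^\infty\oplus0)\,d\omega,\qquad \int\chi\,d\mathcal N(\mu)\succeq\int\chi(g^{-1}\omega)\,d\mu_P(\omega)\oplus0,$$
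where $\mu_P$ is the upper left block. Translation preserves Haar measure, so these inequalities pass to the absolutely continuous parts. The singular part carries nonnegative power. Hence the density $\Omega$ of the absolutely continuous part of $\mu$ is feasible for $J(\kappa')$.

For $Q\succ0$ we have $\log\det\Psi\le\operatorname{tr}Q\Psi-\log\det Q-n_v$. So every continuous $Q\succ0$ on $G$ satisfies
$$2\bar f\le\int\operatorname{tr}\big(Q\,d\Psi(\mu)\big)-\int\log\det Q\,d\omega-n_v.$$
By approximation in $L^1(d\omega+\operatorname{tr}\mu)$, this extends to Borel functions $Q$ lying between two positive multiples of $I$. Take $Q=\eta I$ on a Haar null set that carries the singular part, and $Q=\Psi(\Omega)^{-1}+\eta I$ elsewhere. This gives $2\bar f\le\int\log\det\Psi(\Omega)\,d\omega+O(\eta)$. Letting $\eta\downarrow0$ proves (30).

*Step 3. Splitting into blocks.* Now put $\kappa'=\kappa+\varepsilon$ and $\phi_m(\Sigma)=q_m(\Sigma,\Sigma;m\kappa')/m$. The zero input shows that $\phi_m\ge0$. Also $\phi_m$ is continuous. Indeed, when (4) is written in terms of normalized innovations, its parameters range over a compact set that does not depend on $\Sigma$, and $q$ is jointly continuous.

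Partition $\{1,\dots,n\}$ into blocks of length $m$, with at most one shorter block at each end. In the block starting at $\tau$, put $\tilde V_t=V_t-CA^{t-\tau}\hat S_\tau$. By (7), the blocks of $\tilde V$ are independent. Each has the law of the noise with initial covariance $\Sigma_\tau$, and the encoder can compute it causally.

Use independent optimal inputs in the full blocks, and zero input in the others. Then $q(\tilde V^n,X^n)$ is the sum of the block values. The difference $V^n-\tilde V^n$ lies in a subspace of dimension at most $d(n/m+2)$. Apply Lemma II.2, and average over the $m$ possible offsets of the partition:
$$q_n(\Sigma_1,\Sigma_1;n\kappa')\ge\sum_{t=1}^{n-m+1}\phi_m(\Sigma_t)-\ell\big(d(n/m+2),n\kappa'\big).$$
Equidistribution gives
$$\liminf_n\frac1nq_n(\Sigma_1,\Sigma_1;n\kappa')\ge\int\phi_m(\Sigma^\infty)\,d\omega-\frac{\ell(d,m\kappa')}m. \tag{31}$$

*Step 4. Lower bound.* Let $\Omega$ be feasible for $J(\kappa)$, with objective value $v$. Apply Birkhoff's theorem. For almost every $\omega$ and all large $m$, the sequence $\Omega(g^{t-1}\omega)$ satisfies (14) for $f_m(\Sigma^\infty(\omega),P(\omega);m\kappa')$, and its value is $mv+o(m)$. By (27)–(29),
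$$\liminf_m\phi_m(\Sigma^\infty(\omega))\ge v-u(\Sigma_1+I)\quad\text{a.e.}$$
Let $m\to\infty$ in (31), using Fatou's lemma. Then (27) and (29) give
$$\liminf_n\frac1nf_n\big(\Sigma_1,\Sigma_1;n(\kappa'+n_x\varepsilon)\big)\ge J(\kappa)-\delta.$$
This holds for all $\kappa>0$ and $\varepsilon\in(0,1]$. Continuity of $J$ completes the proof of (a).

*Step 5. Part (b).* In case (i), $K_{V^n}\succeq\mathcal O_n\Sigma_1\mathcal O_n^T$ gives $\mathcal O_n^TK_{V^n}^{-1}\mathcal O_n\preceq\Sigma_1^{-1}$. In case (ii), the products in (9) grow subexponentially.

In case (iii), choose $\mathsf G$ with $\rho(A+B\mathsf G)\le1$. Drive (3) from a fixed state $s$ with the deterministic sequence $w_t=\mathsf G(A+B\mathsf G)^{t-1}s$. The output is $y=\mathcal O_ns+\mathbf Hw$, where $\mathbf H\mathbf H^T\preceq K_{V^n}$. Both $|y|$ and $|w|$ grow at most polynomially in $n$. Since $DD^T\succ0$, the norm of $\mathcal O_ns$ with weight $(K_{V^n}+\mathbf D\mathbf D^T)^{-1}$ is at most $c|y|+|w|$. So $\delta=0$ in each case. ∎

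### C. Proof of Proposition III.1

(a) Apply (10) with $\Sigma_*=0$. The matrix $F$ has eigenvalues $\pm i\sqrt a$. The range of an ARE solution is invariant under $F$, so a nonzero solution is invertible. It then satisfies $F^T\Sigma^{-1}F=\Sigma^{-1}+C^TC$, whose only solution is $\sigma I$.

For the initial covariances $0$, $\operatorname{diag}(\sigma,0)$ and $\sigma I$, the values of $h$ are $0$, $\frac12\log a$ and $\log a$. In this order the feasible sets of (19), with $G$ of order two, decrease. Also $\delta=0$ by condition (iii). This proves (a).

(b) Index the parities by $i\in\{o,e\}$. Put $\bar K^o=\operatorname{diag}(a^{-2},1)$ and $\bar K^e=\operatorname{diag}(1,a^{-2})$, which are the two values of $I-\Sigma_t$. If $\Gamma$ is the lower left block of $\Omega$, then $\Psi=\Pi+2a\Gamma_1+a^2P_{11}+1$.

For $\kappa\ge a^2$, take $P=(1-1/\kappa)I$, $\Pi=\kappa$ and $\Gamma^i=((\kappa\bar K^i_{11}-1)^{1/2},0)$. This is feasible in (19), because $\Phi=\operatorname{diag}(1-1/\kappa,1-1/\Psi)$ and $\Psi\ge\kappa$. Hence
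$$4\big(C^{fb}(\kappa)+h\big)\ge2\log\kappa+2(1+a)\kappa^{-1/2}+O(1/\kappa).$$

Now consider a constant strategy. For $t\ge3$ we have $K_t\preceq I-\Sigma_t$. Also $(K_{t+1})_{11}\le(K_t)_{22}$, since conditioning reduces the variance of $W_{t-1}$ and $(\Sigma_{t+1})_{11}=(\Sigma_t)_{22}$. Take subsequential limits of the time averages over each parity. With $i'$ the parity opposite to $i$,
$$K^i\preceq\bar K^i,\quad K^i_{22}\ge K^{i'}_{11},\quad \Gamma^i=\Lambda K^i,\quad \Lambda K^i\Lambda^T\le\Pi^i,\quad \Pi^o+\Pi^e\le2\kappa.$$
By concavity, the rate is at most $\frac14\log(\Psi^o\Psi^e)-h$.

If (b) fails, there are strategies within $o(\kappa^{-1/2})$ of capacity along a sequence $\kappa\to\infty$. Since $\Psi^i=\Pi^i+O(\sqrt\kappa)$, this forces $\Pi^i/\kappa\to1$. The arithmetic–geometric mean inequality then gives
$$(\Gamma_1^o+\Gamma_1^e)/\sqrt\kappa\ge a^{-1}+1-o(1).$$
But $\Gamma_1^i\le(\Pi^iK^i_{11})^{1/2}$. Therefore $\Gamma_1^i/\sqrt\kappa\to(\bar K^i_{11})^{1/2}$ and $K^i_{11}\to\bar K^i_{11}$.

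It follows that $K^i_{22}\to\bar K^i_{22}$, and hence $K^i\to\bar K^i$. So $\Lambda/\sqrt\kappa$ is bounded, and $\Gamma^i=\Lambda K^i$ gives $\Lambda_1/\sqrt\kappa\to(\bar K^i_{11})^{-1/2}$ for both parities. These two limits are $a$ and $1$, a contradiction. ∎

### D. Proof of Theorem IV.1(a)

Let $\mathcal S$ be the controllable subspace of $(F,MD)$, and $p$ the orthogonal projection onto it. Under either condition, $\bar F=(I-p)F(I-p)$ is stable. Put $\Delta_t=\Sigma_t-\Sigma_\infty$.

Under (H2), (10) gives $(I-p)\Delta_{t+1}=\bar F(I-p)\Delta_tF_t^T$, and the products of the $F_t$ grow subexponentially. So $(I-p)\Delta_t$ and $(I-p)(M_t-M)$ decay exponentially. Under (H1), both vanish.

*Step 1. Multipliers.* Take $G$ trivial. Write $\Omega=\Sigma_\infty\oplus0+\Xi$, where $\Xi$ has diagonal blocks $K$ and $\Pi$. By (8) and (12), the matrix constraints are $\Xi\succeq0$ and
$$K\preceq\varphi(\Xi):=\min_L\big\{E_L\Xi E_L^T+(M-L)R(M-L)^T\big\}. \tag{32}$$
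The choice $L=M$ gives $(I-p)K(I-p)\preceq\bar F(I-p)K(I-p)\bar F^T$. Hence every feasible $\Xi$ is supported on $\mathcal S\times\mathbb R^{n_x}$. We work with matrices supported there. For these, the minimizer satisfies $L-M=E_M\Xi[C\ \ D]^T\Psi^{-1}$, so both $L-M$ and $\varphi(\Xi)$ have range in $\mathcal S$.

To find a strictly feasible point, take the noise with initial covariance $\Sigma_\infty$ and send $d$ independent standard Gaussian inputs. This gives matrices $\Xi_1^0,\dots,\Xi_d^0$ with $K_1^0=0$ and $K_{t+1}^0=\varphi(\Xi_t^0)$. We have
$$\hat S_{t+1}=F\hat S_t+MY_t-MDX_t,\qquad \operatorname{cov}(X^d|Y^d)\succ0.$$
So $K^0_{d+1}$ is positive definite on $\mathcal S$. By concavity, the mean $\bar\Xi$ of the $\Xi^0_t$ satisfies $\varphi(\bar\Xi)\succeq\bar K+K^0_{d+1}/d$. Adding a small multiple of $p\oplus I$ makes both matrix constraints strict.

By (13), a maximizer $\Xi^\star$ exists. Write $\Psi$ and $L$ for the associated matrices, and $F_L=A-LC$. Let $\lambda\ge0$ be any supergradient of $2J$ at $\kappa$. Then $\lambda(\operatorname{tr}\Pi^\star-\kappa)=0$, and $\Xi^\star$ maximizes $\log\det\Psi(\Omega)-\lambda\operatorname{tr}\Pi$ under the two matrix constraints.

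Slater's theorem gives multipliers $Q\succeq0$ on $\mathcal S$ and $\Theta\succeq0$ on $\mathcal S\times\mathbb R^{n_x}$, which we extend by zero. They satisfy $\Theta\Xi^\star=0$, $\operatorname{tr}Q(\varphi(\Xi^\star)-K^\star)=0$, and the stationarity condition
$$|Cs+Dx|^2_{\Psi^{-1}}-\lambda|x|^2+|F_Ls-LDx|_Q^2-|s|_Q^2+|(s,x)|_\Theta^2=0\qquad(s\in\mathcal S,\ x\in\mathbb R^{n_x}). \tag{33}$$

Setting $x=0$ gives $Q\succeq F_L^TQF_L+C^T\Psi^{-1}C$ on the $F_L$-invariant subspace $\mathcal S$. By observability, $F_L$ is stable on $\mathcal S$ and $Q$ is positive definite there. On the quotient by $\mathcal S$, $F_L$ acts as $\bar F$. Hence **$F_L$ is stable and $\varphi(\Xi^\star)=K^\star$**.

*Step 2. An identity for every input.* Fix a time $\tau$ and an admissible input. Let $r_\tau$ and $\sigma_\tau\in\mathcal S$ be linear functions of $V^{\tau-1}$ and private randomness. For $t\ge\tau$ define
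$$\begin{aligned}r_{t+1}&=Ar_t+L\tilde Y_t,&\tilde Y_t&=Y_t-Cr_t,\\ \sigma_{t+1}&=F_L\sigma_t-LDX_t+p(M_t-L)\hat I_t,&U_t&=C\sigma_t+DX_t+\hat I_t.\end{aligned} \tag{34}$$
Then $\sigma_t\in\mathcal S$. With $w_t=\hat S_t-r_t-\sigma_t$, we have
$$\tilde Y_t=U_t+Cw_t,\qquad w_{t+1}=F_Lw_t+(I-p)(M_t-M)\hat I_t.$$
Thus $w_t$ decays exponentially in mean square, and its recursion does not involve the input.

Evaluate (33) at $(\sigma_t,X_t)$, which is independent of $\hat I_t$. This gives
$$\mathbf E\big[|U_t|^2_{\Psi^{-1}}-\lambda|X_t|^2+|\sigma_{t+1}|^2_Q-|\sigma_t|_Q^2+|(\sigma_t,X_t)|_\Theta^2\big]=b_t,$$
where $b_t=\operatorname{tr}\Psi^{-1}R_t+\operatorname{tr}Q(M_t-L)R_t(M_t-L)^T$. Taking the trace of (33) against $\Xi^\star$ shows that the limit of $b_t$ is $b_\infty=n_v-\lambda\kappa$. By (8),
$$b_t-b_\infty=\operatorname{tr}\big(C^T\Psi^{-1}C+F_L^TQF_L-Q\big)\Delta_t+\operatorname{tr}Q(\Delta_t-\Delta_{t+1}).$$
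Let $\Theta_{11}$ be the upper left block of $\Theta$. By (33), the first trace is $-\operatorname{tr}\Theta_{11}\Delta_t$, up to an exponentially small term. Summing over $\tau\le t\le n$,
$$\begin{aligned}\sum\big(\mathbf E|U_t|^2_{\Psi^{-1}}-n_v\big)={}&-\sum\operatorname{tr}\Theta_{11}\Delta_t+\lambda\sum\big(\mathbf E|X_t|^2-\kappa\big)-\sum\mathbf E|(\sigma_t,X_t)|_\Theta^2\\&+\mathbf E|\sigma_\tau|_Q^2-\mathbf E|\sigma_{n+1}|_Q^2+O(1),\end{aligned} \tag{35}$$
where the $O(1)$ term does not depend on the input.

*Step 3. Upper bound.* Take $\tau=1$ and $r_1=\sigma_1=0$. The map $Y^n\mapsto\tilde Y^n$ has determinant one. Since $K_{U_t}\succeq NN^T$, we have $K_{\tilde Y_t}\preceq(1+\epsilon_t)K_{U_t}$, with $\epsilon_t$ exponentially small and independent of the input. Fischer's inequality and concavity of $\log\det$ give
$$\log\det K_{Y^n}\le\sum_{t\le n}\log\det K_{\tilde Y_t}\le n\log\det\Psi+\sum_{t\le n}\big(\mathbf E|U_t|^2_{\Psi^{-1}}-n_v\big)+O(1).$$
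By (35), every input of energy at most $n\kappa$ satisfies
$$\log\det K_{Y^n}\le n\log\det\Psi-\sum_{t\le n}\operatorname{tr}\Theta_{11}\Delta_t+O(1). \tag{36}$$

*Step 4. Initialization of a matching input.* Choose $\alpha\in(0,1)$ with $K^0_{d+1}\succeq\alpha K^\star$. By concavity, for $\theta\in[0,1]$ the sequence $\theta\Xi^\star+(1-\theta)\Xi^0_t$ satisfies $K_{t+1}\preceq\varphi(\Xi_t)$. It leads in $d$ steps from $\theta K^\star$ to at least $(\theta+(1-\theta)\alpha)K^\star$.

Concatenate such sequences, starting from $\theta=0$, and apply the construction in Lemma II.1. For every $\theta<1$, this gives a finite list of strategies (15) that ends with $K^\circ\succeq\theta K^\star$ when the initial covariance is $\Sigma_\infty$.

On the actual channel, send zero and then use this list just before time $\tau$. The recursion for $K_t$ is continuous in $\Sigma_t$, so $K_\tau\to K^\circ$ as $\tau\to\infty$. Write $\theta K^\star=(K^\circ)^{1/2}Z(K^\circ)^{1/2}$ with $0\preceq Z\preceq I$. Then $K'=K_\tau^{1/2}ZK_\tau^{1/2}$ satisfies $K'\preceq K_\tau$ and $K'\to\theta K^\star$.

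Using private randomness, the encoder can therefore write $\hat S_\tau=r_\tau+(K')^{1/2}\eta$, where $\eta$ is standard Gaussian and independent of $(r_\tau,Y^{\tau-1})$. Set $\sigma_\tau=e_\tau=(K^\star)^{1/2}\eta$. Then $w_\tau=((K')^{1/2}-(K^\star)^{1/2})\eta$. Its mean square is as small as we wish if $\theta$ is close to one and $\tau$ is large.

*Step 5. Lower bound.* Choose $(\Lambda,K_Z)$ so that $(e,\Lambda e+Z)$ has covariance $\Xi^\star$ when $e$ has covariance $K^\star$. Let $\xi_t=R_t^{-1/2}\hat I_t$, and let the $Z_t$ be private and i.i.d. with covariance $K_Z$. For $t\ge\tau$, the encoder runs
$$X_t=\Lambda e_t+Z_t,\qquad I_t=Ce_t+DX_t+R^{1/2}\xi_t,\qquad e_{t+1}=Ae_t+MR^{1/2}\xi_t-LI_t. \tag{37}$$
This input is admissible. Since $L$ is the minimizer in (32) and $\varphi(\Xi^\star)=K^\star$, the pair $(e_{t+1},I_t)$ has covariance $K^\star\oplus\Psi$. By induction, $(e_t,X_t)$ has covariance $\Xi^\star$, and the $I_t$ are independent.

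The difference $\sigma_t-e_t$ starts at zero. It follows the stable dynamics $F_L$, driven by
$$\big[p(M_t-L)R_t^{1/2}-(M-L)R^{1/2}\big]\xi_t.$$
The bracket is $O(1/t)$ by Lemma III.1(b). So $\sum_{t\ge\tau}\mathbf E|\sigma_t-e_t|^2=O(1/\tau)$. Put
$$\nu_t=\tilde Y_t-I_t=C(\sigma_t-e_t+w_t)+(R_t^{1/2}-R^{1/2})\xi_t.$$
Fix $\theta$ and $\tau$, independently of $n$, so that $\sum_{t\ge\tau}\mathbf E|\nu_t|^2_{\Psi^{-1}}\le1/25$.

Write the covariance of $(\Psi^{-1/2}\tilde Y_t)_{\tau\le t\le n}$ as $I+T$. By Bessel's inequality, the Frobenius norm of $T$ is at most $2/5+1/25<1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\det(I+T)\ge\operatorname{tr}T-1=\sum_{t=\tau}^n\big(\mathbf E|U_t|^2_{\Psi^{-1}}-n_v\big)+O(1).$$
The equality uses the exponential decay of $w_t$.

In (35), the term with $\lambda$ vanishes and the boundary terms are bounded. Also $\Theta(e_t,X_t)=0$, so $\mathbf E|(\sigma_t,X_t)|^2_\Theta=\mathbf E|\sigma_t-e_t|^2_{\Theta_{11}}$ is summable. Hence $\log\det(I+T)\ge-\sum_{t\le n}\operatorname{tr}\Theta_{11}\Delta_t+O(1)$.

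The vector $\tilde Y_\tau^n$ depends only on $\eta$ and $(\xi_t,Z_t)_{t\ge\tau}$, so it is independent of $(r_\tau,Y^{\tau-1})$. Given $r_\tau$, it is an affine image of $Y_\tau^n$ with determinant one. Conditioning reduces entropy, so $\det K_{Y^n}\ge\det K_{Y^{\tau-1}}\det K_{\tilde Y_\tau^n}$. Thus this input attains (36) up to $O(1)$.

Its energy exceeds $n\kappa$ by at most a constant. Remove the excess by sending zero during a fixed number of final steps. These steps contribute nonnegative terms to (2), since $\operatorname{cov}(Y_t|Y^{t-1})\succeq R_t$. The loss is therefore $O(1)$.

*Step 6. The expansion.* We have $\log\det R_t=\log\det R+\operatorname{tr}C^TR^{-1}C\Delta_t+O(t^{-2})$. Therefore
$$2C_n^{fb}(\kappa)=n\log\frac{\det\Psi}{\det R}-\sum_{t\le n}\operatorname{tr}\big(\Theta_{11}+C^TR^{-1}C\big)\Delta_t+O(1). \tag{38}$$
Lemma III.1(b) now gives (23), with $\gamma=0$ if $\Delta_t$ is summable. If $F$ is stable, $\Delta_t$ decays exponentially by (10). ∎

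### E. Proof of Theorem IV.1(b)

We use the following result of [15]: if $(A,C)$ is detectable, the ARE has a solution $\Sigma_\infty\succeq0$ with $\rho(F(\Sigma_\infty))\le1$. Let $R,M,F$ correspond to this solution.

Suppose $y^*F=\zeta y^*$ and $y^*M=0$, with $|\zeta|=1$. Then $y^*A=\zeta y^*$, and the ARE gives $y^*B=0$. By hypothesis, $y=0$. Hence $(F,M)$ is stabilizable.

By observability, each $\zeta_j$ has an eigenvector $v_j$ with $Fv_j=\zeta_jv_j$ and $Cv_j=1$. Thus $(A-\zeta_jI)v_j=M$. A left eigenvector of $A$ for $\zeta_j$ would annihilate $M$, which was just excluded. So $S_Y(\zeta_j)$ is defined.

*Step 1. Changing the initial covariance.* Let $\Sigma_t'$ solve the DRE from $\Sigma_1'=\Sigma_\infty+cI\succeq\Sigma_1$, with $c>0$. Then $\Sigma'_t\succeq\Sigma_t$. Since $\mathcal O_n^TK_{V^n}^{-1}\mathcal O_n\preceq\Sigma_1^{-1}$, the ratio of the two noise determinants is bounded in $n$. Hence $\sum_t\log(R_t'/R_t)<\infty$.

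Let $\mathcal C_t$ be the covariance of $(V_t,\dots,V_{t+d-1})$ given $V^{t-1}$, and define $\mathcal C_t'$ likewise. These matrices are bounded, $\det\mathcal C_t=R_t\cdots R_{t+d-1}$, and $\mathcal C_t'-\mathcal C_t=\mathcal O_d(\Sigma'_t-\Sigma_t)\mathcal O_d^T$. By concavity and observability, for some $c'>0$,
$$\log\frac{\det\mathcal C_t'}{\det\mathcal C_t}\ge\operatorname{tr}\big[(\mathcal C_t')^{-1}(\mathcal C_t'-\mathcal C_t)\big]\ge c'\operatorname{tr}(\Sigma'_t-\Sigma_t).$$
So $\Sigma'_t-\Sigma_t$ is summable.

*Step 2. The slow part of the DRE.* By (10),
$$\Sigma'_{t+1}-\Sigma_\infty=F^t\mathcal G_t^{-1}(F^t)^T,\qquad |s|^2_{\mathcal G_t}=\frac{|s|^2}c+\frac1R\sum_{k=0}^{t-1}|CF^ks|^2.$$
Split $s\in\mathbb C^d$ as $s_u+s_0$, according to the unimodular and stable eigenvalues of $F$. Since $(F,C)$ is observable with scalar output, the formula
$$CF^ks_u=\sum_j\zeta_j^{k-t}\sum_{i<m_j}z_{ji}(1-k/t)^i$$
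defines coordinates $z$ for $s_u$. Evaluation at $0\le k<d$ gives $|s_u|=O(|z|)$. Evaluation at $t\le k<t+d$ gives $F^ts_u=\sum_jz_{j0}v_j+O(|z|/t)$.

Write $\mathcal G_t$ in the coordinates $(z,s_0)$, and let $\mathsf H_m=[1/(i+i'+1)]_{0\le i,i'<m}$ be the Hilbert matrix. The first diagonal block is $(t/R)\bigoplus_j\mathsf H_{m_j}+O(1)$. This follows from Riemann sums for equal frequencies, and from summation by parts for distinct ones. The cross block is $O(1)$, and the second diagonal block lies between two positive multiples of $I$.

By the Schur complement formula, the first block of the inverse is $(R/t)\bigoplus_j\mathsf H_{m_j}^{-1}+O(t^{-2})$, and its other blocks are bounded. The vector $F^ts_0$ decays exponentially, and the upper left entry of $\mathsf H_m^{-1}$ is $m^2$. Therefore
$$\Sigma'_{t+1}-\Sigma_\infty=\frac Rt\sum_jm_j^2v_jv_j^*+O(t^{-2}).$$
Together with Step 1, this shows that $\Sigma_t\to\Sigma_\infty$, so (H2) holds. Substitution in (38) gives
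$$\gamma=\frac12\sum_jm_j^2\big(1+R\,|v_j|^2_{\Theta_{11}}\big). \tag{39}$$
This proves the inequality in (25), and shows that $\gamma=0$ if there is no $\zeta_j$.

*Step 3. Evaluation of the multiplier.* Fix $\zeta=\zeta_j$ and $v=v_j$. We show that
$$1+R\,|v|^2_{\Theta_{11}}=\lambda S_Y(\zeta). \tag{40}$$

Let $\Upsilon=(\Xi^\star)^{1/2}$, and let $\Upsilon_1$ consist of its first $d$ rows. Put $(e_t,X_t)=\Upsilon\eta$ in the last two equations of (37), and let $\mathsf A$ be the matrix of the map $(\eta,\xi_t)\mapsto(e_{t+1},I_t/\sqrt\Psi)$. Then
$$\mathsf A\mathsf A^T=K^\star\oplus1=(\Upsilon_1\oplus1)(\Upsilon_1\oplus1)^T.$$
Hence $\mathsf A=(\Upsilon_1\oplus1)\mathsf U$ for some orthogonal matrix $\mathsf U$.

Partition $\mathsf U$ according to $(\eta,\xi_t)$. If $y^*\mathsf U_{11}=\zeta y^*$, orthogonality forces $y^*\mathsf U_{12}=0$. So $(\zeta I-\mathsf U_{11})\eta=\mathsf U_{12}$ has a complex solution $\eta$. Then $\mathsf U(\eta,1)=(\zeta\eta,\vartheta)$, and $|\vartheta|=1$ by preservation of norm. The vector $(e,x)=\Upsilon\eta$ lies in $\ker\Theta$ and satisfies
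$$\zeta e=Ae+\sqrt R\,M-\sqrt\Psi\,\vartheta L,\qquad \sqrt\Psi\,\vartheta=Ce+x+\sqrt R.$$

Put $(s,x')=(e+\sqrt R\,v,\ x)/(\sqrt\Psi\,\vartheta)$. Then $Cs+x'=1$ and $As-L=\zeta s$. So $F_Ls-Lx'=\zeta s$ and $x'=1+C(\zeta I-A)^{-1}L$. Since $\bar F$ is stable, $v$ and $s$ lie in the complexification of $\mathcal S$. The Hermitian extension of (33) gives
$$\lambda|x'|^2-\Psi^{-1}=|(s,x')|^2_\Theta=(R/\Psi)\,|v|^2_{\Theta_{11}},$$
which is (40).

Thus $\gamma=\frac\lambda2\sum_jm_j^2S_Y(\zeta_j)$ for every supergradient $\lambda$ of $2J$ at $\kappa$. Neither $\gamma$ nor the sum depends on $\lambda$, and the sum is positive by (40). So the supergradient is unique. Hence $C^{fb}$ is differentiable at $\kappa$ with derivative $\lambda/2$, and (25) follows. ∎
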